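# Common Solutions of N Monotone Inclusions in Banach Spaces at a Leading-Order Cost Independent of N

Claude

*Autonomous unpublished manuscript*

**Abstract** Parallel splitting methods for a family of $N$ monotone inclusions pay for all $N$ members at every iteration. We prove that the size of the family can be removed from the leading term of the worst-case cost. Consider $N$ inclusions with a common solution, each given by a Lipschitz monotone operator plus a maximal monotone operator, in a reflexive Banach space carrying a differentiable $p$-uniformly convex function. We construct a randomized algorithm that returns a point solving every inclusion to accuracy $\varepsilon$. Its expected number of forward-backward-forward evaluations is at most $C\varepsilon^{-p}+\exp(O(N\log^2N))$, where $C$ depends only on $p$, the convexity constant and the initial Bregman distance. In Hilbert space, a common fixed point of $N$ nonexpansive mappings therefore costs, as $\varepsilon\to0$, at most an absolute constant times as much as one of two mappings. In that setting we also prove that the term $\varepsilon^{-2}$ is optimal, and that the additive term in any bound of this form must be at least $2^{cN^{1/12}}$ for large $N$.

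**MSC:** 47H05, 47H09, 47J25, 68Q25

**Keywords:** Monotone inclusion problem; Common solution; Bregman distance; Oracle complexity

## 1. Introduction

Let $\mathcal E$ be a real reflexive Banach space with dual $\mathcal E^*$. Given monotone $L$-Lipschitz operators $A^j:\mathcal E\to\mathcal E^*$ and maximal monotone operators $B^j:\mathcal E\to2^{\mathcal E^*}$, we seek $a\in\mathcal E$ such that
$$0\in(A^j+B^j)a,\qquad j=1,\dots,N.\tag{1.1}$$
This includes systems of variational inequalities [5]. In Hilbert space it also includes the common fixed point problem for nonexpansive mappings $T^j$, with $A^j=I-T^j$ and $B^j=0$.

For one inclusion in Hilbert space, Tseng [18] corrected the forward-backward step of Lions and Mercier [10] as follows:
$$w^k=(I+\lambda B)^{-1}(x^k-\lambda Ax^k),\qquad x^{k+1}=w^k-\lambda(Aw^k-Ax^k).$$
Shehu [14] and Sunthrayuth *et al.* [17] carried this method to Banach spaces. Abass and Adamu [1] recently treated (1.1), together with fixed point constraints, using a strongly convex function $g$. From a point $z^k$ they compute a Tseng step $y^{k,j}$ for every $j$, apply a Bregman strongly nonexpansive mapping $T^j$, and form
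$$\nabla g^*\Big(\beta^{k,0}\nabla g(z^k)+\sum_{j=1}^N\beta^{k,j}\nabla g(T^jy^{k,j})\Big).$$
An anchoring step is then used to obtain strong convergence.

**Remark 1.1.** *In such a scheme the work per iteration is proportional to $N$. Sampling one index per iteration removes this factor, but the usual estimate then controls only the mean square of the residuals. Deducing from it that every residual is small brings the factor $N$ back.*

We recall what is known about the cost of accuracy $\varepsilon$ in Euclidean space. One inclusion needs about $\varepsilon^{-1}$ evaluations [6, 13]. For the *mean* of $N$ operators, Cai *et al.* [3] and Zhou [22] obtained $O(N+\sqrt N\varepsilon^{-1})$, the former up to logarithms. A small mean residual, however, may result from cancellation between larger ones.

The closest results concern the maximum of $N$ Lipschitz convex functions. Carmon *et al.* [4] and Asi *et al.* [2] showed that its complexity is $N\varepsilon^{-2/3}+\varepsilon^{-2}$ up to logarithms. Their methods use function values and convexity. An inclusion has no objective function, and its residual need not be convex.

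We therefore ask whether, for (1.1), the size of the family must multiply the cost of accuracy. It need not. Our contributions are the following.

(i) If (1.1) is consistent and $g$ is $p$-uniformly convex, a randomized algorithm solves all $N$ inclusions to accuracy $\varepsilon$ with $C\varepsilon^{-p}+\Gamma(N)$ expected evaluations. Here $C$ does not depend on $N$, and $\Gamma(N)=\exp(O(N\log^2N))$ depends only on $N$ (Theorem 3.5).

(ii) An unknown Lipschitz constant affects only the additive term. The bound can also be combined with strong convergence to the Bregman projection of the starting point (Corollaries 3.6 and 3.7).

(iii) For nonexpansive mappings in Hilbert space, order $\varepsilon^{-2}$ is necessary already for $N=2$. The additive term must be exponential in a power of $N$ (Theorem 4.5).

These results count operator evaluations, and other computations are free. Because of (iii), the separation in (i) is a statement about very high accuracy.

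## 2. Preliminaries

For a continuous convex Gâteaux differentiable function $g:\mathcal E\to\mathbb R$, the Bregman distance is
$$D_g(x,y)=g(x)-g(y)-\langle\nabla g(y),x-y\rangle.$$
Let $p\ge2$, $q=p/(p-1)$ and $\sigma>0$. We call $g$ *$p$-uniformly convex* with constant $\sigma$ if
$$D_g(x,y)\ge\frac\sigma p\|x-y\|^p,\qquad x,y\in\mathcal E.\tag{2.1}$$
The case $p=2$ is the strong convexity assumed in [1]. On $L_r$ with $1<r<\infty$, the function $\|\cdot\|^p/p$ satisfies (2.1) for $p=\max\{2,r\}$ [20]. We write $\operatorname{Proj}^g_C(x)$ for the minimizer of $D_g(\cdot,x)$ on $C$, and $J$ for the normalized duality mapping.

**Definition 2.1.** *A point $y$ is an $\varepsilon$-solution of (1.1) if, for every $j$, there are $w\in\mathcal E$ and $u\in(A^j+B^j)w$ with $\|y-w\|\le\varepsilon$ and $\|u\|\le L\varepsilon$.*

When $B^j=0$, this implies $\|A^jy\|\le2L\varepsilon$.

Rockafellar's surjectivity theorem [15, Section 29] states that $B+J$ is onto when $B$ is maximal monotone and $\mathcal E$ is reflexive. Hence, for each $j$ and $x$, there are $w\in\mathcal E$ and $v^*\in J(w-x)$ with
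$$-A^jx-2Lv^*\in B^jw.$$
Fix one such choice and put
$$u=A^jw-A^jx-2Lv^*,\qquad r=\|x-w\|.$$
We call $(w,u,r)$ the *probe of $j$ at $x$*. It costs two evaluations of $A^j$ and one backward step, and it satisfies
$$u\in(A^j+B^j)w,\qquad\|u\|\le3Lr,\qquad\langle u,x-w\rangle\ge Lr^2.\tag{2.2}$$
In Hilbert space, a probe is Tseng's step with $\lambda=1/(2L)$. In other spaces its backward step uses the duality mapping centered at $x$, whereas [1] uses the Bregman resolvent.

**Lemma 2.2.** *Let $L=1$, and let $(w,u,r)$ and $(w',u',r')$ be probes of the same index at $x$ and $x'$. Then*
$$\langle u-u',x-x'\rangle\ge r^2+r'^2-6rr'.$$

*Proof.* Write $x-x'=(w-w')+(x-w)-(x'-w')$. Use monotonicity on the first term and (2.2) on the other two. ∎

**Lemma 2.3.** *Let (2.1) hold with $\sigma=6^p$. Let $P$ be closed and convex, $a\in P$, $z\in\mathcal E$ and $\xi\in\mathcal E^*$. Then $\langle\xi,\cdot\rangle+D_g(\cdot,z)$ has a unique minimizer $z^+$ on $P$, and*
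$$D_g(a,z^+)\le D_g(a,z)-\langle\xi,z-a\rangle+(\|\xi\|/6)^q.$$

*Proof.* The function is continuous, strictly convex and coercive, and $\mathcal E$ is reflexive. Optimality and the three point identity give
$$D_g(a,z^+)\le D_g(a,z)-\langle\xi,z-a\rangle+\langle\xi,z-z^+\rangle-D_g(z^+,z).$$
Apply (2.1) and Young's inequality to the last two terms. ∎

## 3. Main Result

**Assumption 3.1.**

(B1) *$N\ge2$, each $A^j$ is monotone and $L$-Lipschitz, and each $B^j$ is maximal monotone.*

(B2) *$\mathcal E$ is reflexive, and $g:\mathcal E\to\mathbb R$ is continuous, convex, Gâteaux differentiable and satisfies (2.1).*

(B3) *The set $\Delta=\bigcap_{j=1}^N(A^j+B^j)^{-1}(0)$ is nonempty.*

Given $\varepsilon>0$, put $\tau=\varepsilon/720$. Replace $A^j$, $B^j$, $g$ and the starting point $x^0$ by
$$\frac{A^j(\tau\,\cdot)}{L\tau},\qquad\frac{B^j(\tau\,\cdot)}{L\tau},\qquad\frac{6^pg(\tau\,\cdot)}{\sigma\tau^p},\qquad\frac{x^0}\tau.\tag{3.1}$$
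In these units $L=1$, $\sigma=6^p$, and we need a $720$-solution. The algorithm and Lemmas 3.3 and 3.4 use these units. Set
$$\Lambda=\lceil2N\ln N\rceil,\quad\kappa=\frac1{400\Lambda},\quad M=(26N)^2,\quad n_i=N(48M)^{\Lambda-i},\quad\rho_i=\frac{n_i}{4M}.$$
For a probability vector $\beta$, let
$$\mathcal H(\beta)=\{h\in[0,\infty)^N:\langle\beta,h\rangle\le13\}.$$
Our weights will satisfy $\beta^j\ge1/(2N)$, so that $\mathcal H(\beta)\subset[0,26N]^N$.

The algorithm keeps a point $z$ and a list of *records*, whose current length is denoted by $k$. Record $i$ contains:

- fixed points $z_i,x_i$, a fixed probability vector $\beta_i$, and the probes $(w_i^j,u_i^j,r_i^j)$ of all indices $j$ at $x_i$;
- a variable *forecast* $h_i\in\mathcal H(\beta_i)$, counters $m_i^j$ and allowances $b_i^j$.

The current records define the polyhedron
$$P=\{v:\langle u_i^j,v-w_i^j\rangle\le0\text{ for all }i\le k,\ j\le N\},$$
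which contains $\Delta$ by monotonicity. The operation $\operatorname{Move}(\xi)$ replaces $z$ by the point $z^+$ of Lemma 2.3.

---

**Algorithm 1** A randomized splitting method with nested records.

**Initialization:** Set $z=x^0$ and $k=0$.

**Step 1 (repair):** While some $i\le k$ and $j\le N$ satisfy
$$\langle u_i^j,z_i-z\rangle>h_i^j+1,\tag{3.2}$$
take the first such pair. Put $\delta=\min\{b_i^j,\|u_i^j\|^{-p}\}$, perform $\operatorname{Move}(-\delta u_i^j)$, and subtract $\delta$ from $b_i^j$. If now $b_i^j=0$, *revise* record $i$ as follows.

- Delete all records after the $i$-th.
- Replace $h_i$ by the Euclidean projection of $h_i+e_j$ onto $\mathcal H(\beta_i)$, where $e_j$ is the $j$-th unit vector.
- Reset $b_i^j=\rho_i$ and increase $m_i^j$ by one.
- If $m_i^j\ge M\beta_i^j$, then record $i$ *expires* and is deleted too.

**Stopping criterion:** If $k=\Lambda$ when Step 1 ends, return $y=\frac1\Lambda\sum_{i=1}^\Lambda x_i$.

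**Step 2:** Calculate
$$x=\frac{z+\kappa\sum_{i\le k}x_i}{1+\kappa k},\qquad\beta^j=\frac1{2N}+\frac12\cdot\frac{\exp\big(\sum_{i\le k}h_i^j/(26N)\big)}{\sum_{l=1}^N\exp\big(\sum_{i\le k}h_i^l/(26N)\big)}.\tag{3.3}$$

**Step 3:** With probability $n_{k+1}/(n_{k+1}+1)$, make a *single step*: draw $j$ from $\beta$, compute its probe $(w,u,r)$ at $x$, and perform $\operatorname{Move}(u)$.

Otherwise make a *sweep*: probe all indices at $x$. Append a record containing $z,x,\beta$ and these probes, with zero forecast, zero counters and allowances $\rho_{k+1}$. Then perform $\operatorname{Move}(0)$.

Return to Step 1.

---

Step 1 makes no probes. It ends after finitely many moves, because each record admits finitely many revisions and each allowance is spent in finitely many moves. We call the state at the end of Step 1 *stable*. In a stable state $z\in P$, and (3.2) fails for all pairs.

**Remark 3.2.** *The weights $\beta$ favor the inclusions for which the earlier points $x_i$ were poor. The natural measure of this is $\langle u_i^j,z_i-a\rangle$ with $a\in\Delta$, which cannot be observed. The forecast $h_i^j$ stands in for it. Since $n_i$ decreases geometrically, a forecast changes rarely on the time scale of the records that depend on it.*

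*Several ingredients are classical: separating half-spaces [16], exponential weights [7], online gradient steps for the forecasts [23], coupling an iterate with earlier points [12], and full passes at random times [9]. The last estimate in the next proof is in the spirit of Zarantonello's inequality [21].*

**Lemma 3.3.** *In a stable state, every probe $(w,u,r)$ at the point $x$ of (3.3) satisfies*
$$\langle u,z-w\rangle\ge\tfrac12r^2-1.\tag{3.4}$$
*If the algorithm stops, its output is a $720$-solution.*

*Proof.* We use induction over the stable states. Revising a record deletes all later ones. Therefore, when any current record $m$ was created, the forecasts $h_i$ with $i<m$ already had their current values.

Put $Z_m=\sum_j\exp\big(\sum_{i\le m}h_i^j/(26N)\big)$. Since $e^t\le1+2t$ on $[0,1]$, formula (3.3) gives
$$\frac{Z_m}{Z_{m-1}}\le1+\frac{4\langle\beta_m,h_m\rangle}{26N}\le1+\frac2N.$$
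As $Z_0=N$, for every $j$ we obtain
$$\sum_{i\le k}h_i^j\le26N\ln N+52k\le65\Lambda.\tag{3.5}$$

Fix $j$ and omit it from the notation. By induction, $\langle u_i,z_i-w_i\rangle\ge r_i^2/2-1$. Since $z\in P$ and the state is stable,
$$\tfrac12r_i^2-1\le\langle u_i,z_i-z\rangle\le h_i+1,\qquad\text{so}\qquad r_i^2\le2h_i+4.\tag{3.6}$$

Write $c_m=1+\kappa m$, $z_{k+1}=z$ and $x_{k+1}=x$. By (3.3), $c_mx_m=z_m+\kappa\sum_{i\le m}x_i$. Hence $x_{m+1}-x_m=(z_{m+1}-z_m)/c_m$, and summation by parts yields
$$x_i-x=\sum_{m=i}^{k-1}\Big(\frac1{c_m}-\frac1{c_{m+1}}\Big)(z_i-z_{m+1})+\frac1{c_k}(z_i-z).$$
The coefficients are nonnegative, and their sum is $1/c_i\le1$. Each of $z_{i+1},\dots,z_{k+1}$ belonged to a stable state with the current forecast $h_i$. Thus
$$\langle u_i,x_i-x\rangle\le h_i+1.\tag{3.7}$$

Lemma 2.2, (3.6) and (3.7) now give
$$\langle u,x-x_i\rangle\ge-(h_i+1)-2r^2-2r_i^2\ge-2r^2-5h_i-9.$$
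Since $z-x=\kappa\sum_{i\le k}(x-x_i)$, we deduce from (3.5) that
$$\langle u,z-x\rangle\ge-\frac{2r^2+334}{400}.$$
Adding $\langle u,x-w\rangle\ge r^2$ proves (3.4).

Finally, suppose $k=\Lambda$. Then
$$x_i-y=401(x_i-x)-400(x_i-z).$$
Because $z\in P$, we have $\langle u_i,x_i-z\rangle\ge\langle u_i,x_i-w_i\rangle\ge0$. Hence $\langle u_i,x_i-y\rangle\le401(h_i+1)$ by (3.7).

Let $(w,u,r)$ now be the probe at $y$. Average Lemma 2.2 over $i$, using $\sum_i\langle u,y-x_i\rangle=0$ and $6rr_i\le r^2/2+18r_i^2$. With (3.5) and (3.6), this gives
$$\frac{r^2}2\le\frac1\Lambda\sum_i\big(\langle u_i,x_i-y\rangle+17r_i^2\big)\le401\cdot66+17\cdot134=28744.$$
So $r\le240$ and $\|u\|\le720$. This holds for every $j$. ∎

**Lemma 3.4.** *For every $a\in\Delta$, the expected number of probes is at most $2D_g(a,x^0)+12n_1$.*

*Proof.* Fix an integer $t_0$. Truncate the run at the stable state following the $t_0$-th execution of Step 3, if it has not stopped before. The truncated run has finitely many outcomes, so all expectations below are finite.

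Give a record $\omega$ created at position $i$ the *weight* $n_\omega=n_i$. Let $W$ be the total weight of all records ever created.

*Single steps.* In a stable state, let $(w^j,u^j,r^j)$ be the probe of $j$ at $x$, whether or not it is computed. Put
$$\gamma^j=\langle u^j,z-a\rangle+1.$$
Monotonicity gives $\langle u^j,w^j-a\rangle\ge0$, so (3.4) implies $\gamma^j\ge(r^j)^2/2\ge0$. Since $q\le2$,
$$(\|u^j\|/6)^q\le(r^j/2)^q\le(r^j)^2/4+1\le\gamma^j/2+1.$$
By Lemma 2.3, a single step with index $j$ increases $D_g(a,z)$ by at most $2-\gamma^j/2$.

Given the state, a single step is exactly $n_{k+1}$ times as likely as a sweep. The expected number of single steps is therefore $\mathbb EW$. For the same reason, the expected total increase of $D_g(a,z)$ in single steps is at most
$$\mathbb E\sum_\omega n_\omega\Big(2-\tfrac12\langle\beta_\omega,\gamma_\omega\rangle\Big),\tag{3.8}$$
where $\gamma_\omega$ is the vector $\gamma$ at the creation of $\omega$. The operation $\operatorname{Move}(0)$ does not increase $D_g(a,z)$.

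*Repairs.* Fix a record $\omega$ at position $i$. In a repair move, $\delta\le\|u_i^j\|^{-p}$ gives $(\delta\|u_i^j\|)^q\le\delta$. By Lemma 2.3 and (3.2), the move increases $D_g(a,z)$ by at most
$$\delta\langle u_i^j,z-a\rangle+\delta\le\delta(\gamma_\omega^j-h_i^j-1).$$
Over the life of the record, the numbers $\delta$ used for index $j$ sum to at most
$$\rho_i\lceil M\beta_\omega^j\rceil\le2\rho_iM\beta_\omega^j=\tfrac12n_\omega\beta_\omega^j.$$

Let $j_1,\dots,j_m$ be the indices that cause revisions of $\omega$. Let $h(t)$ be its forecast just before the $t$-th revision. The projection of a nonnegative vector $v$ onto $\mathcal H(\beta)$ has the form $(v-\lambda\beta)_+$ with $\lambda\ge0$. So a revision caused by another index cannot increase $h_i^j$. Consequently, the entire allowance $\rho_i$ that leads to the $t$-th revision is spent while $h_i^{j_t}\ge h^{j_t}(t)$.

The repairs of $\omega$ thus increase $D_g(a,z)$ in total by at most
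$$\tfrac12n_\omega\langle\beta_\omega,\gamma_\omega\rangle-G_\omega,\qquad G_\omega=\rho_i\sum_{t=1}^m\big(h^{j_t}(t)+1\big).\tag{3.9}$$
The terms containing $\gamma_\omega$ cancel between (3.8) and (3.9). As $D_g\ge0$, we obtain
$$\mathbb E\sum_\omega G_\omega\le D_g(a,x^0)+2\,\mathbb EW.\tag{3.10}$$

*Deleted records.* Split $G_\omega$ into the two nonnegative parts
$$\frac{m\rho_i}2\qquad\text{and}\qquad\rho_i\sum_t\Big(h^{j_t}(t)+\frac12\Big).$$
A revision at a position $i<\Lambda$ deletes later records of total weight at most $2n_{i+1}=\rho_i/6$. So the first part is at least three times the weight of all later records deleted by revisions of $\omega$.

Suppose next that $\omega$ expires through index $j$, and put $h_*=(13/\beta_\omega^j)e_j\in\mathcal H(\beta_\omega)$. Projections are nonexpansive, so
$$|h(t+1)-h_*|^2\le|h(t)-h_*|^2+2\big(h^{j_t}(t)-h_*^{j_t}\big)+1.$$
We have $h(1)=0$ and $|h_*|^2\le M$, and $j_t=j$ at least $M\beta_\omega^j$ times. Summing over $t$ gives
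$$\rho_i\sum_t\Big(h^{j_t}(t)+\frac12\Big)\ge\rho_i\Big(13M-\frac M2\Big)\ge3n_\omega.$$

Every deleted record is covered by one of these two cases. The surviving records have total weight at most $2n_1$. Hence
$$\sum_\omega G_\omega\ge3(W-2n_1).\tag{3.11}$$
Together with (3.10), this gives $\mathbb EW\le D_g(a,x^0)+6n_1$.

The sweep that creates $\omega$ costs $N\le n_\omega$ probes, so the expected number of all probes is at most $2\,\mathbb EW$. Let $t_0\to\infty$ and use monotone convergence. ∎

**Theorem 3.5.** *Let Assumption 3.1 hold, and let $x^0\in\mathcal E$ and $\varepsilon>0$. Algorithm 1 stops almost surely, and its output, in the original units, is an $\varepsilon$-solution of (1.1). For every $a\in\Delta$, its expected number of probes is at most*
$$2\Big(\frac{4320}\varepsilon\Big)^p\frac{D_g(a,x^0)}\sigma+\Gamma(N),\qquad\Gamma(N)=(200N)^{2\lceil2N\ln N\rceil}.\tag{3.12}$$

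*Proof.* The change of units (3.1) multiplies $D_g(a,x^0)$ by $(4320/\varepsilon)^p/\sigma$. Moreover,
$$13n_1=13N(32448N^2)^{\Lambda-1}\le\Gamma(N).$$
So Lemma 3.4 gives (3.12). Each execution of Step 3 makes a probe, and hence the algorithm stops almost surely. Lemma 3.3 gives the accuracy. ∎

We record two consequences, both under Assumption 3.1.

**Corollary 3.6.** *Suppose only a guess $L_0\in(0,L]$ is available, and put $d=\lceil\log_2(L/L_0)\rceil$. A $2\varepsilon$-solution can be found within the bound (3.12), with $\Gamma(N)$ replaced by $(1+d)\Gamma(N)$.*

*Proof.* Run the algorithm with a current guess $\widehat L$ in place of $L$, and probe all indices at $y$ before returning it. Say that a probe *fails* if $\|A^jw-A^jx\|>\widehat L\|w-x\|$. On a failure, leave $z$ unchanged, delete all records and double $\widehat L$. There are at most $d$ doublings, and $\widehat L\le2L$ throughout.

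Probes that do not fail satisfy (2.2) with $\widehat L$, so Lemma 3.3 applies to them. The rescaled function $g$ does not depend on $\widehat L$. In Lemma 3.4, put $\gamma^j=0$ for a failing probe, and regard a failed sweep in Step 3 as a record that is deleted at once. Each doubling discards weight at most $2n_1$, so (3.11) holds with $2n_1(1+d)$ in place of $2n_1$. The final checks cost at most $N(1+d)\le n_1(1+d)$ further probes. ∎

**Corollary 3.7.** *There is a randomized method producing $2^{-k}$-solutions $y^k$, $k\ge1$, that almost surely converge strongly to $\operatorname{Proj}^g_\Delta(x^0)$. For $a\in\Delta$, the expected number of probes needed to produce $y^1,\dots,y^k$ is at most*
$$\big(2+4\cdot4320^pD_g(a,x^0)/\sigma\big)2^{kp}+k(\Gamma(N)+N).$$

*Proof.* We combine Algorithm 1 with a scheme of Haugazeau type [8]. Keep a closed convex set $C\supset\Delta$, initially $\mathcal E$, and the point $v=\operatorname{Proj}^g_C(x^0)$.

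At stage $k$, repeat the following at most $\lceil2^{kp}/N\rceil$ times. Probe all indices at $v$. If every $r^j\le2^{-k}/3$, set $y^k=v$ and end the stage. Otherwise take a probe with $r>2^{-k}/3$, intersect $C$ with $\{\langle u,\cdot-w\rangle\le0\}$, and update $v$. If the repetitions run out, obtain $y^k$ from Algorithm 1. Summing the costs of the stages gives the stated bound.

If $v'$ is a later value than $v$, then
$$D_g(v',v)\le D_g(v',x^0)-D_g(v,x^0),\qquad D_g(v',x^0)\le D_g(a,x^0).$$
By (2.1), the points $v$ converge strongly to some $\bar v$. By (2.2), each update at stage $k$ moves $v$ by at least $2^{-k}/9$. A stage whose repetitions run out therefore increases $D_g(v,x^0)$ by at least $\sigma/(p9^pN)$. This can happen only finitely often, so $y^k\to\bar v$.

The graphs of $A^j+B^j$ are closed, and hence $\bar v\in\Delta$. Since $D_g(\bar v,x^0)\le D_g(a,x^0)$ for all $a\in\Delta$, the limit is the required projection. ∎

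## 4. Illustrations of Sharpness

This section gives two worst-case examples in Hilbert space. They use chains hidden by a random rotation, as in [4, 11, 19].

Consider nonexpansive mappings $T^1,\dots,T^N$ on $\ell_2$ with a common fixed point of norm at most $R$. Let $Q(N,R/\varepsilon)$ be the infimum of the worst-case expected number of evaluations, over all measurable randomized methods that almost surely return $y$ with $\max_j\|y-T^jy\|\le\varepsilon$. By scaling, it depends only on $N$ and $R/\varepsilon$, and it is nondecreasing in both.

Call a pair $F:\mathbb R^m\to\mathbb R^m$, $\varphi:\mathbb R^m\to[0,\infty)$ *admissible* if $x\mapsto(x-Fx,\varphi(x))$ is nonexpansive. Equivalently,
$$2\langle Fx-Fy,x-y\rangle\ge\|Fx-Fy\|^2+|\varphi(x)-\varphi(y)|^2.\tag{4.1}$$

**Lemma 4.1.** *Let $(F,\varphi)$ be admissible on $\mathbb R^2$ and vanish at $0$, and let $\nu>0$. There are admissible pairs $(G_c,\psi_c)$, $c\ge1$, in the variables $(a,\xi_1,\dots,\xi_c)$, with the following properties.*

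(i) *The pair vanishes on $[-\nu,\nu]^{1+c}$. It vanishes at $(a,b,\dots,b)$ if $(F,\varphi)$ vanishes at $(a,b)$.*

(ii) *$|\psi_c(a,\xi)-\varphi(a,\xi_c)|\le3c\nu$. The value of the pair at $(a,\xi)$ uses $(F,\varphi)$ only at points whose second coordinate is within $2c\nu$ of $\xi_c$.*

(iii) *If $1\le m<c$ and $|\xi_t|\le\nu$ for all $t\ge m$, then*
$$G_c(a,\xi)=(G_m(a,\xi_1,\dots,\xi_m),0),\qquad\psi_c(a,\xi)=\psi_m(a,\xi_1,\dots,\xi_m).$$

*Proof.* For $x=(a,\xi)$, put $\widetilde\psi(x)=\varphi(a,\xi_c)$ and define $\widetilde G$ by
$$x-\widetilde Gx=\big(a-F_1(a,\xi_c),\ \xi_c-F_2(a,\xi_c),\ \xi_1,\dots,\xi_{c-1}\big).$$
This pair is admissible by definition.

Let $X=[-\nu,\nu]\times\prod_{t=1}^c[-2t\nu,2t\nu]$. By continuity and compactness, the variational inequality for $\widetilde G$ on $x+X$ has a solution $x'$. Set $G_c(x)=\widetilde Gx'$ and $\psi_c(x)=\widetilde\psi(x')$. Adding the variational inequalities for $x'$ and $y'$ gives
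$$\langle\widetilde Gx'-\widetilde Gy',x-y\rangle\ge\langle\widetilde Gx'-\widetilde Gy',x'-y'\rangle.$$
Thus (4.1) is inherited. Taking $x=y$ shows that the values do not depend on the choice of $x'$.

For (i), take $x'=0$ or $x'=x$. Statement (ii) holds because $x'\in x+X$ and $\varphi$ is $1$-Lipschitz. For (iii), take a solution for length $m$ and extend it by $\xi'_t=\xi'_m$ for $t>m$. Then $|\xi'_t-\xi_t|\le(2m+2)\nu\le2t\nu$. The added components of $\widetilde G$ vanish and the others are unchanged, so the extension is a solution for length $c$. ∎

We call $(G_c,\psi_c)$ the *chain of length $c$* built on $(F,\varphi)$. We use three pairs in the variables $(a,b)$, with $0<s\le1/4$ and $0<\eta<1$.

- The *link*: $F=\frac12(a-b)_+(1,-1)$ and $\varphi=\frac12(a-b)_+$.
- The *decoy*: $F=\frac12(sa-b)_+(s,-1)$ and $\varphi=0$.
- The *relay*: with $a'=a-\eta/s$ and $b'=b-\eta$, put $\varphi=\frac{\sqrt s}2(\min\{b',a'-b'\})_+$ and
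$$2F=\begin{cases}(sa'-b')_+(s,-1),&b'\le0,\\ \big(s^2a'+sb',\ -sa'+(s-2s^2)b'\big),&0\le b'\le a'/2,\\ (s+2s^2)(a'-b')(1,-1),&0\le a'/2\le b'\le a',\\ 0,&b'\ge\max\{a',0\}.\end{cases}$$

These pairs are continuous and piecewise affine. So it suffices to check (4.1) on each piece, for an increment $(\alpha,\zeta)$. This is immediate for the link and the decoy.

On the second piece of the relay, the left side of (4.1) is $s^2\alpha^2+(s-2s^2)\zeta^2$, and the right side is at most $s^2\alpha^2+(s^2+s/4)\zeta^2$. On the third piece, with $\lambda=s+2s^2$, the condition reads $\lambda\ge\lambda^2/2+s/4$. Both conditions hold for $s\le1/4$.

All three pairs vanish at $0$. The link and the relay vanish at $(1,1)$, and the decoy vanishes at $(1,s)$. The relay equals the decoy where $b\le\eta$.

Now let $A^1,\dots,A^N$ be a random family of operators on $\mathbb R^n$, with each $I-A^j$ nonexpansive and with a common zero of norm at most $R$. A *simulator* answers successive queries $(j_t,x_t)$ and keeps sets $S_0\subset S_1\subset\cdots$ of *disclosed* coordinates, subject to these rules.

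- The set $S_t$ is determined by the family and by $j_1,\dots,j_t$.
- The $t$-th answer is supported on $S_t$. It is determined by the same data and the coordinates of $x_t$ in $S_t$.
- The answer equals $A^{j_t}x_t$ whenever all coordinates of $x_t$ outside $S_{t-1}$ have modulus at most $\nu$.

Let $V:\mathbb R^n\to\mathbb R^d\subset\ell_2$ be an independent, uniformly random linear isometry. Let $\Pi$ be the projection onto the ball of radius $2R$ about $0$. Put
$$T^j=(I-VA^jV^*)\circ\Pi.$$
These mappings are nonexpansive and have a common fixed point $y_*$ of norm at most $R$.

**Lemma 4.2.** *If $\|y-T^jy\|\le\varepsilon$, then $\|A^jV^*\Pi y\|\le4\varepsilon$. Further, fix a bound on the number of evaluations and take $d$ large. For any method, with probability at least $9/10$, its run is unchanged when the simulator replaces the operators $A^j$, and the undisclosed coordinates of $V^*\Pi y$ at its output $y$ have modulus at most $\nu$.*

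*Proof.* We have $y-T^jy=(y-\Pi y)+VA^jV^*\Pi y$. Pairing with $\Pi y-y_*$ and using monotonicity gives $R\|y-\Pi y\|\le3R\varepsilon$. The first assertion follows.

In the simulated run, condition on the family, the method's random seed and the disclosed columns of $V$. These determine the next query or output. The other columns are uniformly distributed in the orthogonal complement of the disclosed ones. By Chebyshev's inequality, each undisclosed coordinate exceeds $\nu$ in modulus with probability at most $4R^2/(\nu^2(d-n))$. A union bound over coordinates, queries and the output finishes the proof. ∎

In both examples, the variables include $e$ and $a_0$, with unit vectors $\mathbf e$ and $\mathbf a_0$. Each index $j\ge2$ receives some chains $(G,\psi)$, acting on specified coordinates. If each coordinate occurs in at most $C$ chains of index $j$, define
$$A^1x=e\,\mathbf e+(a_0-1)\mathbf a_0,\qquad A^jx=\frac1C\Big(\sum Gx+(e+\Psi^j(x))\mathbf e\Big),\tag{4.2}$$
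where the sum and $\Psi^j=\max\psi$ run over the chains of $j$.

Each $I-A^j$ is nonexpansive. This is clear for $j=1$. For $j\ge2$, write $\partial$ for the difference of values at two points. Then (4.1) and $(\partial\Psi^j)^2\le\sum(\partial\psi)^2$ give
$$2C\langle\partial A^j,\partial x\rangle\ge\sum\|\partial G\|^2+(\partial e+\partial\Psi^j)^2\ge C\|\partial A^j\|^2.$$
Moreover, $\max_j\|A^jx\|\le4\varepsilon$ implies
$$a_0\ge1-4\varepsilon,\qquad\psi(x)\le4(C+1)\varepsilon\quad\text{for every chain.}\tag{4.3}$$
In each example, $\nu$ is chosen sufficiently small after the other parameters, and before $d$.

**Example 4.3.** Let $N=2$. Give index $2$ one link chain of length $c$ on $(a_0,\xi_1,\dots,\xi_c)$, so that $C=1$. The point with $e=0$ and all other coordinates equal to $1$ is a common zero. Take $R=\sqrt{c+1}$ and $\varepsilon=1/64$. By (4.3) and Lemma 4.1(ii), a correct output has $\xi_c>1/2$.

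By Lemma 4.1(iii), a simulator can answer the $m$-th query to index $2$ with the chain of length $m$, disclosing only $e,a_0,\xi_1,\dots,\xi_m$. By Lemma 4.2, a method with fewer than $c$ evaluations succeeds with probability at most $1/10$. Markov's inequality gives
$$Q(2,64\sqrt{c+1})\ge c/2.\tag{4.4}$$

**Example 4.4.** Let $N\ge2$ and $H\ge1$ be integers, and put
$$K=2^H,\quad s=\frac1{4\sqrt N},\quad\eta=3K\nu,\quad R^2=4HK,\quad\varepsilon=\frac{\sqrt s}{480H^2}.$$
Consider the dyadic intervals $I=[k,l]\subset[0,K]$ of lengths $1,2,4,\dots,K$. Give each an independent uniform *owner* in $\{2,\dots,N\}$. The coordinates are $e,a_0,\dots,a_K$, together with private coordinates $\xi_1,\dots,\xi_{|I|}$ for each pair $(j,I)$. Assign chains as follows.

- If $|I|=1$, the owner receives a link chain on $(a_k,a_l)$.
- If $|I|\ge2$, the owner receives a relay chain on $(a_k,\xi_1,\dots,\xi_{|I|-1},a_l)$. Every other $j\ge2$ receives a decoy chain on $(a_k,\xi_1,\dots,\xi_{|I|})$.

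We may take $C=2H+2$ in (4.2). To obtain a common zero, set all $a_k$ and all relay coordinates to $1$, the private decoy coordinates to $s$, and the rest to $0$. Its squared norm is at most $K+1+HK(1+Ns^2)\le R^2$.

*A correct output has $a_K>1/2$.* Put $\zeta=1/(6H)$. By (4.3), every chain has $\psi\le\sqrt s/(24H)$. For small $\nu$, Lemma 4.1(ii) then gives
$$a_k-a_l\le\zeta\quad\text{if }|I|=1,\qquad\min\{a_l,a_k-a_l\}\le\zeta\quad\text{if }|I|\ge2.$$
We claim that $a_l\ge a_k-\zeta$ whenever $|I|=2^h$ and $a_k>(h+2)\zeta$. This is clear for $h=0$. For $h\ge1$, apply the claim to the two halves of $I$ in turn. This gives $a_l\ge a_k-2\zeta>\zeta$, and the second inequality above forces $a_k-a_l\le\zeta$.

Since $a_0\ge1-4\varepsilon>(H+2)\zeta$, we conclude that $a_K\ge1-4\varepsilon-\zeta>1/2$.

*The simulator.* Keep a *frontier* $f$, initially $0$. Call $I=[k,l]$ *closed* if $l\le f$, and *open* if $k\le f<l$. For each $j\ge2$ and each open $I$, count the queries to $j$ made while $I$ is open. The interval *fires* when its owner's count reaches $|I|$. After that query, the frontier moves to the largest right endpoint of the intervals that fired.

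Disclose $e,a_0,\dots,a_f$ and all private coordinates of closed intervals. For an open pair $(j,I)$ with count $m$, disclose its first $\min\{m,|I|\}$ private coordinates. Answer a query by (4.2), with these conventions.

- Use the true chains for intervals that are closed or fire at this query.
- For every other open interval with $|I|\ge2$, use the decoy chain of length $\min\{m,|I|\}$, where $m$ includes this query.
- Omit all remaining chains.

By Lemma 4.1, and because the relay equals the decoy for $b\le\eta$, this is a simulator.

*The frontier moves slowly.* Put $\mu=1/(10(H+1))$. Call $I$ *early* if it fires within $\mu(N-1)|I|$ queries of becoming open.

Fix all randomness except the owner of $I$. Until $I$ fires or closes, the simulated run agrees with the run in which $I$ has no owner. In the first $\mu(N-1)|I|$ queries of that run after $I$ opens, at most $\mu(N-1)$ indices are queried $|I|$ times. Hence $I$ is early with probability at most $\mu$. The expected total length of early intervals is at most $K/10$, so this length is at most $K/2$ with probability at least $4/5$.

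If the frontier reaches $K$, the maximal fired intervals tile $[0,K]$, and they are open during disjoint periods. On the event just described, those that are not early have total length at least $K/2$. They require at least $\mu(N-1)K/2$ queries.

By Lemma 4.2, a method with fewer evaluations succeeds with probability at most $1/5+1/10$. Markov's inequality gives
$$Q(N,R/\varepsilon)\ge\frac{(N-1)K}{40(H+1)}\ge\frac{NK}{160H},\qquad\text{where}\quad\Big(\frac R\varepsilon\Big)^2\le4\cdot10^6H^5K\sqrt N.\tag{4.5}$$

**Theorem 4.5.** *For nonexpansive mappings on $\ell_2$, the following hold.*

(a) *For all $N\ge2$ and $t\ge128$,*
$$(t/128)^2\le Q(N,t)\le6\cdot10^8\,t^2+2\Gamma(N).$$

(b) *Suppose that $C_0\ge1$ and $Q(N,t)\le C_0t^2+\Phi(N)$ for all $N\ge2$ and $t\ge1$. Then $\Phi(N)\ge2^{cN^{1/12}}$ for all large $N$, where $c>0$ depends only on $C_0$.*

*Proof.* For the lower bound in (a), use (4.4) with $c=\lfloor(t/64)^2\rfloor-1$. For the upper bound, apply Theorem 3.5 with $A^j=I-T^j$, $B^j=0$, $L=2$, $g=\frac12\|\cdot\|^2$, $x^0=0$ and accuracy $\varepsilon/4$. Each probe uses two evaluations.

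For (b), take $H=\lfloor(\sqrt N/(2\cdot10^9C_0))^{1/6}\rfloor$ in (4.5). For large $N$,
$$\Phi(N)\ge\frac{NK}{160H}-\frac{NK}{500H}\ge K=2^H.\qquad∎$$

**Discussion of Results.** Pad Example 4.3 with identity mappings. A method that evaluates all members of the family equally often then needs order $N(R/\varepsilon)^2$ evaluations. For sufficiently small $\varepsilon$, Algorithm 1 improves on every such method by a factor of order $N$ in the worst case. Example 4.4 shows that no method can attain a bound $C_0(R/\varepsilon)^2$ for all $R/\varepsilon$ above a threshold polynomial in $N$.

## 5. Conclusion

For consistent finite families of monotone inclusions in a reflexive space with a differentiable $p$-uniformly convex function, accuracy and family size contribute separate terms to an upper bound on the expected number of evaluations. In Hilbert space the accuracy term is optimal up to an absolute constant, and the family term is necessarily exponential in a power of $N$.

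We have not determined that power, optimized the constants, or proved that $\varepsilon^{-p}$ is optimal for $p>2$. The proof uses randomization and monotonicity. It does not cover deterministic methods or general Bregman strongly nonexpansive mappings.
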